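# Limits of Robust Data-Driven Quasiconcave Optimization on a Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the exact methods of Wu, Haskell, Huang, and Xu for robust quasiconcave maximization can be pushed when outcomes range over a cube. The ambiguity set consists of the monotone, 1-Lipschitz, quasiconcave functions on the cube that respect finitely many lower bounds and pairwise comparisons. Their formula for the worst-case objective is valid for functions on all of $\mathbb R^N$. We show that it fails on the unit square, and we correct it. We then prove two lower bounds, both for one decision variable and an affine outcome map. First, on the unit square, $O(m)$ weak comparisons can make the optimal value positive and at most $2^{-2^m}$. Every rational mixed-integer linear program with this value has exponential size, and testing whether a decision is optimal is polynomial-time equivalent to PosSLP, the sign problem for arithmetic circuits. Second, on the three-dimensional unit cube, if one comparison carries a positive margin, then even finding a decision within $1/25$ of optimal is PosSLP-hard. Without margins, instances with a polyhedral decision set and an affine outcome map can be solved to accuracy $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$.

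**Keywords:** robust optimization, quasiconcave functions, pairwise comparisons, bit complexity, PosSLP

## 1 Introduction

A decision maker who cannot write down an objective function can often still rate a few outcomes and compare a few others. Let $\mathcal Z$ be a set of decisions, let $\mathcal X\subset\mathbb R^N$ be a set of outcomes, and let $G:\mathcal Z\to\mathcal X$ be the outcome map. If $\mathcal U$ is the set of monotone, Lipschitz, quasiconcave functions on $\mathcal X$ that agree with the answers, then the robust optimization (RO) problem is
$$\max_{z\in\mathcal Z}\psi_{\mathcal U}(G(z)),\qquad \psi_{\mathcal U}(x)\triangleq\inf_{f\in\mathcal U}f(x).\tag{1}$$

Armbruster and Delage (2015) study models of this kind for expected utility, and Haskell et al. (2022) treat quasiconcave choice functions. Wu et al. (2025a) pose Problem (1) on a compact convex $\mathcal X$. For lower-bound data they give a formula for the upper level sets of $\psi_{\mathcal U}$ and an exact binary search algorithm. They convert comparisons into lower bounds through a mixed-integer linear program (MILP). Wu et al. (2025b), who work with functions on the whole space, solve this MILP with $O(J^2)$ linear programs (LPs), where $J$ is the number of test outcomes.

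These methods treat an admissible function as if it were defined on all of $\mathbb R^N$. For concave functions this is harmless, because they extend with the same Lipschitz constant. De Bernardi and Veselý (2023, 2026) show that Lipschitz quasiconvex functions on a convex set need not have Lipschitz quasiconvex extensions. Their results are qualitative. We determine what the boundary of $\mathcal X$ costs computationally.

Our benchmark is PosSLP, which captures polynomial time with exact unit-cost arithmetic (Allender et al., 2009). It lies in the counting hierarchy; see Meiburg (2026) for recent upper bounds. To our knowledge, it is not known to lie in the polynomial hierarchy. Exact PosSLP-hardness is known for semidefinite programming (Tarasov and Vyalyi, 2008) and for robust Markov decision processes (arXiv:2612.22698). We know of no earlier result of this type for Problem (1).

Our contributions are as follows.

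- **(Modeling)** On the unit square, two data points suffice to refute the level set formula of Wu et al. (2025a) as stated, and their algorithm then returns the worst feasible decision (Example 3.1). We derive the correct level sets on a cube (Theorem 4.1). Their formula remains valid for functions on $\mathbb R^N$, and our lower bounds do not apply to that model.

- **(Exact solutions)** With weak comparisons on the unit square, the optimal value can need exponentially many bits. This unconditionally rules out a rational MILP of polynomial size. For a scalar decision and affine $G$, testing optimality is equivalent to PosSLP (Theorem 6.1).

- **(Approximate solutions)** With weak comparisons, polyhedral $\mathcal Z$, and affine $G$, approximation takes polynomial time in every dimension (Theorem 4.2). In dimension three, one comparison with a positive margin makes constant accuracy PosSLP-hard (Theorem 6.2).

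We borrow three ideas. Tarasov and Vyalyi (2008) reduce sign testing to comparing circuits of sums and squares. Miltzow and Schmiermann (2021) use curved functions at tiny arguments as approximate squares. Etessami and Yannakakis (2010) amplify a tiny difference through a fixed point. What is new here is that ordinal statements about a quasiconcave function of two or three variables can carry out such computations.

Section 2 collects preliminaries and Section 3 sets up the model. Section 4 gives the level sets and the algorithms. Section 5 encodes circuits by comparisons, Section 6 states the lower bounds, and Section 7 concludes. Proofs appear in the Appendix.

**Notation.** We write $[J]=\{1,\dots,J\}$ and let $\vec1$ be the all-ones vector. Vector inequalities are component-wise. Lipschitz continuity refers to $\|\cdot\|_\infty$, and we scale the Lipschitz constant to one.

## 2 Preliminaries

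For convex $\mathcal X$, let $\mathcal F(\mathcal X)$ be the set of non-decreasing, 1-Lipschitz, quasiconcave functions on $\mathcal X$. This set is closed under finite-valued infima, adding a constant, and taking the maximum with a constant. It contains the *unit affine* functions, meaning those whose gradient is nonnegative with entries summing to one.

All cubes are axis-parallel. The map $f\mapsto f(x_0+W\,\cdot)/W$ carries $\mathcal F(x_0+[0,W]^N)$ onto $\mathcal F([0,1]^N)$, so we may build examples on any cube and then rescale.

**Lemma 2.1.**

(i) *Let $\mathcal X$ be a cube. Then $f$ is non-decreasing and 1-Lipschitz if and only if*
$$f(x')\ge f(x)-r\quad\text{whenever }x,x'\in\mathcal X,\ r\ge0,\ x'\ge x-r\vec1.\tag{2}$$

(ii) *Let $\mathcal X$ be convex, with $x_1\ge0$ on $\mathcal X$. For unit affine $\ell$, $\gamma\in\mathbb R$, and $\lambda\in[0,1]$, the following function belongs to $\mathcal F(\mathcal X)$:*
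$$h_{\ell,\gamma,\lambda}\triangleq\max\big\{\ell,\ \min\{\gamma,\ (1-\lambda)\ell+\lambda(\gamma+x_1)\}\big\}.$$

We call an application of (2) a *slide by $r$*. To *mix* points is to take a convex combination, whose value is at least the least value of those points. We bound $\psi_{\mathcal U}$ from below by sliding and mixing, and from above by using part (ii).

**Definition 2.1.** A straight-line program computes integers $X_0=1,X_1,\dots,X_m$, each a sum, difference, or product of two earlier ones. *PosSLP* asks whether $X_m>0$.

Hardness and equivalence refer to polynomial-time Turing reductions. We use two published facts.

- **(F1)** A decision problem with rational input that can be solved with polynomially many exact arithmetic operations and sign tests can be solved in polynomial time with a PosSLP oracle (Allender et al., 2009).
- **(F2)** A finite optimal value of a rational MILP is rational, and its encoding length is polynomial in that of the MILP (Conforti et al., 2014, Section 4.8).

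**Definition 2.2.** A *circuit* is a sequence $y_0=0,y_1,\dots,y_n$ in $[0,1]$, in which each $y_g$ with $g\ge1$ is obtained from earlier terms by a gate. A gate is an average $(y+y')/2$, a shift $y+d$ with $d\in\{-\frac12,\frac12,1\}$, or one of the nonlinear maps
$$q(y)=\frac{y^2}{1+y},\qquad \rho(y)=\frac{y}{2+y},\qquad \bar\rho(y)=\frac{2}{3-y}.$$
A circuit is specified by its gates and wiring, not by its values.

**Lemma 2.2.** *From a PosSLP instance, one can construct each of the following in polynomial time.*

(i) *A circuit whose only nonlinear gate is $q$, with two terms $y\ne y'$ such that $y>y'$ exactly when $X_m>0$.*

(ii) *A circuit whose only nonlinear gates are $\rho$ and $\bar\rho$, such that $y_n>\frac12$ if $X_m>0$ and $y_n<\frac12$ otherwise.*

## 3 Robust Optimization Problem

**Definition 3.1.** The data consist of test outcomes $\theta_1,\dots,\theta_J\in\mathcal X$, lower bounds $\hat v\in\mathbb R^J$, and comparisons $(i,j)\in\mathscr R$ with margins $\delta_{ij}\ge0$. The ambiguity set is
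$$\mathcal U=\{f\in\mathcal F(\mathcal X): f(\theta_j)\ge\hat v_j\ \ \forall j\in[J],\quad f(\theta_i)\ge f(\theta_j)+\delta_{ij}\ \ \forall(i,j)\in\mathscr R\}.$$
A comparison is *weak*, written $\theta_i\succeq\theta_j$, if its margin is zero. Otherwise it is *strict*.

Lower bounds and weak comparisons are the data used by Wu et al. (2025a). Margins are our addition. If $\mathcal U\ne\emptyset$, then $\psi_{\mathcal U}\in\mathcal U$.

We say that an instance has *one lower bound* if all the other bounds follow from it by Lipschitz continuity. In our constructions we state only that bound, and the others equal it minus the side of the cube.

**Assumption 3.1.** *$\mathcal X=[0,1]^N$, $\mathcal Z$ is a nonempty polytope, and $G:\mathcal Z\to\mathcal X$ is affine. All data are rational and given in binary.*

The MILP of Wu et al. (2025a, Example 3.1) minimizes $\sum_jv_j$ subject to the lower bounds, the comparisons, and
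$$v_i+\max\{\langle\xi_i,\theta_j-\theta_i\rangle,0\}\ge v_j,\qquad \xi_i\ge0,\quad\|\xi_i\|_1\le1\qquad(i,j\in[J]).\tag{3}$$

Constraints (3) describe exactly the value vectors of functions in $\mathcal F(\mathbb R^N)$. Given a solution, the function $\min_i[v_i+\max\{\langle\xi_i,\cdot-\theta_i\rangle,0\}]$ interpolates it. Given $f$, separate $\theta_i$ from the set $\{f>f(\theta_i)\}$, which contains $\theta_j-r\vec1$ whenever $0\le r<f(\theta_j)-f(\theta_i)$. So on $\mathbb R^N$ this MILP is exact, even with margins. On a cube, the point $\theta_j-r\vec1$ may lie outside the domain.

**Example 3.1.** Let $\mathcal X=[0,1]^2$ and $y\in[0,1]$. Require only $f(0,1)\ge1$ and $f(1,0)\ge y$, and put $\lambda=y/(1+y)$.

Slide $(0,1)$ to $(0,y)$, mix with weight $\lambda$ on $(1,0)$ to reach $(\lambda,\lambda)$, and slide to the origin. This gives $f(0,0)\ge y-\lambda=q(y)$. The function $h_{x_2,y,\lambda}$ belongs to $\mathcal U$ and attains this value, so
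$$\psi_{\mathcal U}(0,0)=\frac{y^2}{1+y}.$$
Theorem 4.4 of Wu et al. (2025a) gives $y/2$ instead, because it lets the first slide end at $(y-1,y)$.

Now take $y=\frac12$, $\mathcal Z=[0,1]$, and $G(z)=(\frac{1-z}2,\frac z5)$. Sliding from the segment between $(0,\frac12)$ and $(1,0)$, and using the same function as an upper bound, gives $\psi_{\mathcal U}(G(z))=\frac13-\frac z{30}$. The cited formula gives $\frac38+\frac z{40}$. Their algorithm therefore returns $z=1$ with a reported guarantee of $\frac25$. This is the worst feasible decision, and its true guarantee is $\frac3{10}$.

## 4 Upper Level Sets

Let $\mathcal X=[0,1]^N$. For $v\in\mathbb R^J$, let $E(\cdot\,;v)$ be the least $f\in\mathcal F(\mathcal X)$ with $f(\theta_j)\ge v_j$ for all $j$. Without comparisons, $\psi_{\mathcal U}=E(\cdot\,;\hat v)$.

Order the outcomes so that $v_1\ge\dots\ge v_J$, and put $v_{J+1}=-\infty$. Define
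$$D_r(A)\triangleq\{x\in\mathcal X:x\ge a-r\vec1\text{ for some }a\in A\},$$
$$A_1\triangleq\{\theta_1\},\qquad A_{j+1}\triangleq\operatorname{conv}\big(\{\theta_{j+1}\}\cup D_{v_j-v_{j+1}}(A_j)\big)\quad(j<J).$$

**Theorem 4.1.** *We have*
$$E(x;v)=\max\{v_j-r: j\in[J],\ r\ge0,\ x\in D_r(A_j)\}.\tag{4}$$
*The upper level set at $\upsilon\in(v_{j+1},v_j]$ is $D_{v_j-\upsilon}(A_j)$. A point $x\in\mathcal X$ lies in $D_r(A_j)$ if and only if there are $p\in\mathbb R^j_{\ge0}$ and vectors $u_0=0,u_1,\dots,u_{j-1}$ such that, with $\pi_i=p_1+\dots+p_i$,*
$$\begin{aligned}&\pi_j=1,\qquad x\ge u_{j-1}+p_j\theta_j-r\vec1,\\ &u_i\ge u_{i-1}+p_i\theta_i-(v_i-v_{i+1})\pi_i\vec1,\qquad 0\le u_i\le\pi_i\vec1\qquad(1\le i<j).\end{aligned}\tag{5}$$

Dropping the bounds $0\le u_i\le\pi_i\vec1$ and summing recovers the formula of Wu et al. (2025a). For lower-bound data, their level sets can thus be repaired with $O(JN)$ extra variables and constraints.

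To handle weak comparisons, define
$$T_i(v)\triangleq\max\Big\{E(\theta_i;v),\ \max_{j:(i,j)\in\mathscr R}v_j\Big\}.$$
Part (i) below adapts the idea behind the sorting algorithm of Wu et al. (2025b), which fixes the values one at a time.

**Theorem 4.2.** *Suppose Assumption 3.1 holds and all comparisons are weak.*

(i) *$\psi_{\mathcal U}=E(\cdot\,;T^J(\hat v))$.*

(ii) *The optimal value of Problem (1) to within $\epsilon$, and an $\epsilon$-optimal decision, can be found in time polynomial in the input length and $\log(1/\epsilon)$.*

(iii) *If $N=2$ and $\mathcal Z=[0,1]$, then polynomially many exact arithmetic operations and sign tests suffice to solve Problem (1) and to evaluate $\psi_{\mathcal U}$ at a given point.*

The values $v_i$ multiply the variables $\pi_i$ in (5). The output of one LP therefore enters the constraint matrix of the next, and encoding lengths may grow geometrically. We next show that this growth is unavoidable.

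## 5 Circuits from Comparisons

Fix a circuit $y_0,\dots,y_n$ with $n\ge1$. We take $N=2$ when its nonlinear gates are all $q$, and $N=3$ when they are all $\rho$ or $\bar\rho$. Each gate will be placed near its own tangent to a parabola, so that different gates do not interact.

**Coordinates.** Put $K=2n+1$, $S=5K$, $C=S^2$, and
$$t=\frac{x_{N-1}+x_N}2,\qquad\sigma=\frac{x_{N-1}-x_N}{4S}.$$
The function $t+\mu\sigma$ is unit affine whenever $|\mu|\le2S$. For $k\in[K]$, define the affine functions
$$s_k=\sigma+4k,\qquad\eta_k=t+8k\sigma+16k^2=t-\sigma^2+s_k^2.\tag{6}$$
We call $\{|s_k|\le1\}$ *strip $k$*, and we call $\eta_k$ the *height* in that strip. Subtracting $r$ from the last two coordinates lowers the height by $r$ and leaves $s_k$ unchanged. When $N=2$,
$$x_1=\eta_k-\omega_k+b_ks_k,\qquad\omega_k\triangleq8kS-16k^2,\qquad b_k\triangleq2S-8k\ge2.\tag{7}$$
Note that $\omega_k-\omega_{k-1}\ge8K+16$.

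We choose base heights $c_g$ and the cube as follows.

- For $N=2$, let $c_g=\omega_{K+1-g}$ for $g\ge1$, $c_0=c_1+1$, and $\mathcal X=[0,4C]^2$.
- For $N=3$, let $c_g=n+1-g$ and $\mathcal X=[0,5C]\times[-2C,3C]^2$.

In both cases $c_{g-1}\ge c_g+1$.

**Stored values.** Each test outcome will have a *target* value, which depends on a common offset $\zeta\in\mathbb R$. The number $y_g$ is stored in strip $g+1$. Let $R_g(\eta)$ be the point with $s_{g+1}=0$ and height $\eta$, and with $x_1=0$ if $N=3$. Its target is $\zeta+\eta+y_g$.

**Gates.** Gate $g\ge1$ uses strip $k=K+1-g$. In the table:

- $(s,\eta)$ is the point with $s_k=s$ and $\eta_k=c_g+\eta$.
- If $N=3$, this point has $x_1=0$ unless a subscript gives another value of $x_1$.
- "$\mapsto u$" assigns the target $\zeta+c_g+u$.
- The output point always has target $\zeta+c_g+y_g$.

| Gate | Input points and targets | Output | $\ell$ | $\gamma$ | $\lambda$ |
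|---|---|---|---|---|---|
| $y+d$ | $(0,0)\mapsto d+y$ | $(0,0)$ | $\eta+y+d$ | $0$ | $0$ |
| $\frac{y+y'}2$ | $(0,1)\mapsto1+y$; $(1,1)\mapsto1+y'$ | $(\frac12,0)$ | $\eta+y+(y'-y)s$ | $0$ | $0$ |
| $q(y)$ | $(-\frac1{b_k},1)\mapsto1$; $(0,1)\mapsto1$; $(\frac1{b_k},0)\mapsto y$ | $(0,0)$ | $\eta$ | $y$ | $\frac y{1+y}$ |
| $\rho(y)$ | $(-1,2)\mapsto1+y$; $(0,1)\mapsto1$; $(1,0)_2\mapsto1$ | $(0,0)$ | $\eta+(1-y)s$ | $1$ | $\frac y{2+y}$ |
| $\bar\rho(y)$ | $(0,1)\mapsto1+y$; $(0,-1)_1\mapsto1$ | $(0,0)$ | $\eta+y$ | $1$ | $\frac{2-y}{3-y}$ |

The last three columns define a function $h_k\triangleq\zeta+c_g+h_{\ell,\gamma,\lambda}$ on all of $\mathcal X$. For a storage strip $k=g+1$, let $h_k\triangleq\zeta+\eta_k+y_g$.

**Comparisons.** Each input of gate $g$ has $u=e+y_i$ for some $i<g$ and a constant $e\in[-\frac12,1]$. Constant targets use $y_0=0$. We impose
$$\text{input}\succeq R_i(c_g+e),\qquad R_g(c_g)\succeq\text{output}.\tag{8}$$

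The test outcomes are the points in (8), the point $R_0(c_0)$, and, if $N=3$, the point $R_n(-\frac12)$. There are $O(n)$ of them, and their coordinates have $O(\log K)$ bits. Their positions do not depend on the numerical values $y_g$, so they can be computed in polynomial time.

**Proposition 5.1.** *All test outcomes lie in $\mathcal X$. For every $\zeta\in\mathbb R$:*

(i) *If $f\in\mathcal F(\mathcal X)$ satisfies (8) and $f(R_0(c_0))\ge\zeta+c_0$, then $f$ is at least the target at every test outcome.*

(ii) *The function $f_\zeta\triangleq\min_{k\in[K]}h_k$ belongs to $\mathcal F(\mathcal X)$, equals the target at every test outcome, and satisfies (8). Moreover, $h_k\ge\zeta+\eta_k-|s_k|$ on $\mathcal X$ for every $k$.*

## 6 Lower Bounds

### 6.1 Exact Solutions

**Theorem 6.1.** *Consider Problem (1) under Assumption 3.1, with $N=2$, $\mathcal Z=[0,1]$, and weak comparisons.*

(i) *For every $m\ge2$, there is an instance with $O(m)$ test outcomes and comparisons, and with $O(\log m)$-bit data, whose optimal value lies in $(0,2^{-2^m}]$. Every rational MILP with this optimal value has encoding length $2^{\Omega(m)}$.*

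(ii) *Deciding whether a given rational decision is optimal is equivalent to PosSLP. Finding an optimal decision is PosSLP-hard.*

*The hard instances have one lower bound.*

The dimension cannot be reduced. For $N=1$, every monotone function is quasiconcave, and one LP gives the worst-case values.

### 6.2 Approximate Solutions

By Theorem 4.2(ii), rounding overcomes the obstacle in Theorem 6.1. One strict comparison changes this.

**Theorem 6.2.** *Consider Problem (1) under Assumption 3.1, with $N=3$, $\mathcal Z=[0,1]$, one lower bound, and exactly one strict comparison, all others being weak. Even when $\mathcal U$ is known to be nonempty, both of the following are PosSLP-hard:*

(i) *computing the optimal value to within $1/25$;*

(ii) *finding a $1/25$-optimal decision.*

Every function in $\mathcal U$ varies by at most one on the unit cube, so this error is a fixed fraction of the largest possible range. In particular, no MILP that can be constructed in polynomial time approximates the optimal value to this accuracy, unless $\mathrm{PosSLP}\in\mathrm P^{\mathrm{NP}}$.

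The proof feeds the output of the circuit back into its offset, which forces
$$\zeta\ge\min\{\zeta+y_n-\tfrac12,\ C\}.$$
Any excess of $y_n$ over $\frac12$, however small, then raises $\zeta$ to at least $C$.

The functions used as upper bounds in both proofs are admissible on the whole half-space $\{x_1\ge0\}$. Both lower bounds therefore persist when the functions are defined on any convex set between the cube and that half-space, such as the nonnegative orthant.

## 7 Conclusion

On a cube, robust quasiconcave optimization with lower-bound data remains tractable once the level sets are corrected. Weak comparisons preserve efficient approximation, but they can make exact values exponentially long in dimension two. One strict comparison makes constant accuracy PosSLP-hard in dimension three.

Two questions remain open. We do not know whether Theorem 6.2 holds on the square, since our realization of the concave gate $\rho$ uses a third coordinate. We also do not know whether a PosSLP oracle suffices to solve instances with strict comparisons in polynomial time.

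# Appendix

## A Proofs for Section 2

### A.1 Proof of Lemma 2.1

(i) The component-wise minimum $w$ of $x$ and $x'$ lies in the cube and satisfies $\|x-w\|_\infty\le r$. Hence $f(x')\ge f(w)\ge f(x)-r$. For the converse, use $r=0$ and $r=\|x-x'\|_\infty$.

(ii) The function $\ell'=(1-\lambda)\ell+\lambda(\gamma+x_1)$ is unit affine, so $h=h_{\ell,\gamma,\lambda}$ is monotone and 1-Lipschitz. For $\upsilon>\gamma$, we have $\{h\ge\upsilon\}=\{\ell\ge\upsilon\}$. For $\upsilon\le\gamma$, the inequalities $\ell\ge\upsilon$ and $x_1\ge0$ imply $\ell'\ge\upsilon$, so $\{h\ge\upsilon\}=\{\ell'\ge\upsilon\}$ within $\mathcal X$. Every upper level set is thus convex. ∎

### A.2 Proof of Lemma 2.2

By extending the program to compute $2X_m-1$, we may assume $X_m\ne0$. Let $\phi$ be any function satisfying
$$\kappa(1-y)y^2\le\phi(y)\le\kappa y^2\quad\text{on }[0,1]$$
for a constant $\kappa\in(0,1]$. We first build a circuit from $0$, $1$, averages, and $\phi$.

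Applying $\phi$ to $\frac12$ a total of $m+3$ times gives a number $\varepsilon$ with $0<\varepsilon\le2^{-8\cdot2^m}$. For the remaining gates, first suppose that $\phi(y)=\kappa y^2$ exactly, and call the resulting values *ideal*.

Let a pair $(a,a')$ represent the number $u=a-a'$. Swapping the entries negates $u$, and averaging two pairs averages the numbers they represent. The pair
$$\Big(\frac{\phi(a)+\phi(a')}2,\ \phi\Big(\frac{a+a'}2\Big)\Big)$$
represents $\kappa u^2/4$. Applying this to $(u+u')/2$ and $(u-u')/2$, and taking half the difference, represents $\kappa uu'/8$. A constant number of gates therefore represents $\kappa(uu'\pm u''u''')/16$, with exactly one $\phi$ on each path.

At stage $k$ we hold pairs for $0,\alpha_kX_0,\dots,\alpha_kX_k$. Stage zero consists of $(0,0)$ and $(\varepsilon,0)$, with $\alpha_0=\varepsilon$. Each of $0,X_0,\dots,X_{k+1}$ has the form $uu'\pm u''u'''$ with factors in $\{0,X_0,\dots,X_k\}$. So $O(m)$ gates produce the next stage, with $\alpha_{k+1}=\kappa\alpha_k^2/16$.

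Put $\beta_0=\varepsilon$ and $\beta_{k+1}=\kappa\beta_k^2$. The ideal entries at stage $k$ lie in $[0,\beta_k]$, and $\alpha_k=16^{1-2^k}\beta_k$.

Now use the actual $\phi$. All its arguments in these stages are at most $\varepsilon$. By induction, each actual entry at stage $k$ lies between $(1-\varepsilon)^{2^k-1}$ times its ideal value and that value. The final pair $(y,y')$ thus satisfies
$$|y-y'-\alpha_mX_m|\le2^m\varepsilon\beta_m<\alpha_m.$$
Since $X_m$ is a nonzero integer, $y-y'$ has the sign of $X_m$.

(i) Take $\phi=q$ and $\kappa=1$. The constant $1$ is a shift of $y_0$.

(ii) Take $\phi(y)=y^2/(8+4y)$ and $\kappa=\frac18$. Alongside each term $y$, compute its complement $1-y$. This is immediate for constants and averages. For $\phi$, use
$$\phi(y)=\tfrac12\Big(\tfrac y2+\bar\rho(1-y)\Big)-\tfrac12,\qquad 1-\phi(y)=\tfrac12\Big(\big(1-\tfrac y2\big)+\rho(y)\Big)+\tfrac12.$$
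Here $\frac y2$ is the average of $y$ and $0$, while $1-\frac y2$ is the average of $1-y$ and $1$. All intermediate values lie in $[0,1]$. Finish by averaging $y$ and $1-y'$, where $(y,y')$ is the final pair. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

Let $F(x)$ be the right side of (4). The maximum is attained because each $A_j$ is compact.

If $f\in\mathcal F(\mathcal X)$ majorizes the data, then sliding and mixing show inductively that $f\ge v_j$ on $A_j$. Hence $f\ge F$. Also $F(\theta_j)\ge v_j$, and $F$ satisfies (2) because $D_{r'}(D_r(A))\subset D_{r+r'}(A)$. It remains to show that $F$ is quasiconcave.

For $A\subset\mathcal X$, the reverse inclusion $D_{r+r'}(A)\subset D_{r'}(D_r(A))$ also holds. This is clear if $r+r'=0$. Otherwise, given $x\ge a-(r+r')\vec1$, use the intermediate point $a+\frac r{r+r'}(x-a)\in\mathcal X$. It follows that
$$D_{v_i-\upsilon}(A_i)\subset D_{v_{i+1}-\upsilon}(A_{i+1})\qquad(\upsilon\le v_{i+1}).$$
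For $\upsilon\in(v_{j+1},v_j]$, we obtain
$$\{F\ge\upsilon\}=\bigcup_{i\le j}D_{v_i-\upsilon}(A_i)=D_{v_j-\upsilon}(A_j),$$
which is convex. Thus $F=E(\cdot\,;v)$.

Finally, (5) follows by induction on $i$. For fixed $\pi_i$, the vector $u_{i-1}+p_i\theta_i$ ranges over $\pi_iA_i$, and so $u_i$ ranges over $\pi_iD_{v_i-v_{i+1}}(A_i)$. ∎

### B.2 Proof of Theorem 4.2

(i) Large constants belong to $\mathcal U$, so $\mathcal U\neq\emptyset$. Put $v_i^*=\psi_{\mathcal U}(\theta_i)$. The function $E(\cdot\,;v^*)$ is at most $\psi_{\mathcal U}$ and agrees with it at the test outcomes. It therefore belongs to $\mathcal U$ and equals $\psi_{\mathcal U}$.

The map $T$ is monotone, $T(v)\ge v$, and $T(v^*)=v^*$. Suppose that $\hat v\le v\le v^*$ and that $I=\{i:v_i<v_i^*\}$ is nonempty. It suffices to show that $T_i(v)=v_i^*$ for some $i\in I$.

If not, then $c\triangleq\max_{i\in I}T_i(v)<\max_{i\in I}v_i^*$. Consider
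$$f=\min\{\psi_{\mathcal U},\ \max\{E(\cdot\,;v),c\}\}\in\mathcal F(\mathcal X).$$
For $i\notin I$, we have $f(\theta_i)=v_i^*$. For $i\in I$, we have $f(\theta_i)=\min\{v_i^*,c\}\ge T_i(v)$. So $f$ satisfies the lower bounds. It also satisfies each comparison $(i,j)$:

- If $i\notin I$, then $f(\theta_i)=v_i^*\ge v_j^*\ge f(\theta_j)$.
- If $i,j\in I$, then $\min\{v_i^*,c\}\ge\min\{v_j^*,c\}$.
- If $i\in I$ and $j\notin I$, then $f(\theta_i)\ge T_i(v)\ge v_j=f(\theta_j)$.

Thus $f\in\mathcal U$, although $f<\psi_{\mathcal U}$ at some test outcome. This is a contradiction.

(ii) By (4) and (5), one evaluation of $T$ requires $J^2$ LPs. After each evaluation, round down to multiples of $\epsilon/J$. The iterates stay between $\min_j\hat v_j-\epsilon$ and $\max_j\hat v_j$, so they have polynomial encoding length.

Since $T$ is monotone and commutes with adding constants, the final vector $\tilde v$ satisfies $v^*-\epsilon\vec1\le\tilde v\le v^*$. Hence $\psi_{\mathcal U}-\epsilon\le E(\cdot\,;\tilde v)\le\psi_{\mathcal U}$. Maximizing $E(G(z);\tilde v)$ takes $J$ more LPs.

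(iii) Passing from $A_j$ to $A_{j+1}$ involves a translation, adding a quadrant, clipping to the square, and taking the hull with one point. This adds a bounded number of vertices. Each $A_j$ is therefore a possibly degenerate polygon with $O(J)$ vertices, and it can be computed with polynomially many operations.

For fixed $j$, minimizing $r\ge0$ subject to $G(z)\ge a-r\vec1$, $a\in A_j$, and $z\in[0,1]$ is an LP in four variables. It can be solved by enumerating bases. Evaluation at a fixed point is a special case. Now apply (4) and part (i). ∎

## C Proofs for Section 5

### C.1 Proof of Proposition 5.1

*Location of the points.* In every strip, $-S\le\sigma\le-3$ and $t=\eta_k+\sigma^2-s_k^2$. The last two coordinates are $t+2S\sigma$ and $t-2S\sigma$.

For $N=3$, all heights used lie in $[-\frac12,n+2]$. Hence $0\le t\le n+2+(4K+1)^2\le C$. Since also $0\le x_1\le2$, the points lie in $\mathcal X$.

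For $N=2$, all heights used lie in $[c_n-\frac12,24K^2+1]$. Hence $0\le t\le2C$, $x_1\le2C$, and $0\le x_2\le4C$. By (7), the points $R_g(\eta)$ have $x_1\ge\omega_{n+2}-\frac12-\omega_{n+1}>0$. A gate point $(s,\eta)$ has $x_1=\eta+b_ks$, which is nonnegative for every point listed.

The same checks cover the intermediate points used below.

(i) We prove by induction that $f(R_g(c_g))\ge\zeta+c_g+y_g$. Sliding then gives the target at every lower test outcome $R_g(\eta)$. The case $g=0$ is the hypothesis.

For $g\ge1$, we have $c_g+e\le c_i$, so (8) shows that $f$ is at least the target at each input of gate $g$. By (8) again, it suffices to prove the same at the output. We measure values relative to $\zeta+c_g$.

- *Shift.* The input is the output.

- *Average.* Let $r=|y-y'|$. Slide the input with the larger target by $r$, and mix equally with the other input. The point $(\frac12,1-\frac r2)$ has value at least $1+\min\{y,y'\}$. Sliding to the output gives $\min\{y,y'\}+\frac r2=\frac{y+y'}2$.

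- *Gate $q$.* Mix the first two inputs to reach $(-y/b_k,1)$. Slide by $1-y$ to $(-y/b_k,y)$, which has $x_1=0$ and value at least $y$. Mix with weight $\lambda=y/(1+y)$ on the third input to reach $(0,\lambda)$. Sliding to the output gives $y-\lambda=q(y)$.

- *Gate $\rho$.* Slide the first input by $y$ to $(-1,2-y)$, which has value at least $1$. Mix it with the other two inputs using weights $(1,y,1)/(2+y)$. The result is $(0,p)_p$ with $p=2/(2+y)$. Sliding by $p$ gives $1-p=\rho(y)$.

- *Gate $\bar\rho$.* Slide the first input by $y$ to $(0,1-y)$, which has value at least $1$. Mix with weight $p=(1-y)/(3-y)$ on the second input. The result is $(0,p)_p$. Sliding by $p$ gives $1-p=\bar\rho(y)$.

(ii) Each $\ell$ in the table has the form $\eta+\mu s+\beta$ with $|\mu|\le1$ and $\beta\ge0$. It is unit affine because $|8k+\mu|\le2S$. By Lemma 2.1(ii), $h_k\in\mathcal F(\mathcal X)$. Since $h_{\ell,\gamma,\lambda}\ge\ell$, we have $h_k\ge\zeta+\eta_k-|s_k|$. Both statements also hold for the storage strips.

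We next check that $h_k$ equals the targets in its own strip. This is immediate for storage strips. It also holds for shifts and averages, where $h_{\ell,\gamma,0}=\ell$. For a nonlinear gate, every input except the last has $\ell$ equal to its relative target and at least $\gamma$. At the last input and at the output, $\ell\le\gamma$, and $\ell'=(1-\lambda)\ell+\lambda(\gamma+x_1)$ takes the following values.

| Gate | $\ell'$ at the last input | $\ell'$ at the output |
|---|---|---|
| $q$ | $\lambda(y+1)=y$ | $\lambda y=q(y)$ |
| $\rho$ | $(1-\lambda)(1-y)+3\lambda=1$ | $\lambda=\rho(y)$ |
| $\bar\rho$ | $(1-\lambda)(y-1)+2\lambda=1$ | $(1-\lambda)y+\lambda=\bar\rho(y)$ |

In each case $\ell\le\ell'\le\gamma$, so $h_{\ell,\gamma,\lambda}=\ell'$ is the relative target.

Finally, consider a test outcome in another strip $k'$. By inspection, its target is at most $\zeta+\eta_{k'}+2$. At this point $|s_k|\ge3$ and $|s_{k'}|\le1$, so (6) gives
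$$h_k\ge\zeta+\eta_{k'}-s_{k'}^2+s_k^2-|s_k|\ge\zeta+\eta_{k'}+5.$$
Thus $f_\zeta$ equals every target. The two sides of each comparison in (8) have the same target, so $f_\zeta$ satisfies (8). ∎

## D Proofs for Section 6

### D.1 Proof of Theorem 6.1

Take a circuit whose only nonlinear gate is $q$ and whose last gate averages $y$ and $y'$. Use the construction of Section 5 with $N=2$. Impose the lower bound $f(R_0(c_0))\ge c_0-c_n$, which corresponds to $\zeta=-c_n$. Let $G(z)$ be the point $(z,0)$ of the last gate.

By Proposition 5.1(ii), $f_\zeta\in\mathcal U$. The function $h_k$ of the last gate then gives
$$\psi_{\mathcal U}(G(z))\le(1-z)y+zy'.$$
By Proposition 5.1(i), sliding the two inputs by $1$ gives equality at $z=0$ and $z=1$. After rescaling to the unit square, the optimal value is $\max\{y,y'\}/(4C)$.

(i) Start from $1$, apply $q$ a total of $m+1$ times, and let $y=y'$ be the result. The reciprocals $1,2,6,42,1806,\dots$ follow the rule $u\mapsto u(u+1)$, so $0<y\le2^{-2^m}$. The denominator of the optimal value therefore has at least $2^m$ bits. The claim about MILPs follows from (F2).

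(ii) Take $y,y'$ from Lemma 2.2(i) and append their average. The unique optimal decision is $z=0$ if $X_m>0$, and $z=1$ otherwise. This proves both hardness claims. The converse reduction follows from Theorem 4.2(iii) and (F1). ∎

### D.2 Proof of Theorem 6.2

Apply Section 5 with $N=3$ to the circuit of Lemma 2.2(ii). Add three test outcomes with $x_1=0$ and the following $(\sigma,t)$-coordinates:
$$\theta_{\rm lo}=(0,0),\qquad\theta_{\rm mid}=(1/S,1),\qquad\theta_{\rm hi}=(S,C).$$
They lie in $\mathcal X$, and $\theta_{\rm mid}$ lies on the segment between the other two. In addition to (8), require
$$f(\theta_{\rm hi})\ge C,\qquad\theta_{\rm lo}\succeq R_n(-\tfrac12),\qquad f(R_0(c_0))\ge f(\theta_{\rm mid})+c_0.\tag{9}$$
The first constraint is the one lower bound, and the last is the only strict comparison. Let $G(z)\in\mathcal X$ have $x_1=0$ and $(\sigma,t)=(zS,zC/2)$.

We will construct members of $\mathcal U$ of the form $f=\min\{f_\zeta,h_0\}$, using two observations.

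(a) Where $\sigma\ge0$, we have $\eta_k-|s_k|=t+(8k-1)\sigma+16k^2-4k\ge t+12$. Hence $f_\zeta\ge\zeta+t+12$ there.

(b) Suppose $h_0\ge\zeta+t-2-|\sigma|$ wherever $\sigma\le0$. In strip $k$, equation (6) gives
$$h_0\ge\zeta+\eta_k-1+\sigma^2-|\sigma|-2\ge\zeta+\eta_k+3.$$
This exceeds every target in the strip. So $f$ still equals all the targets of Section 5 and satisfies (8).

*Case 1: $y_n<\frac12$.* Take $\zeta=0$ and
$$h_0=\max\{0,\ t-2+2\sigma/S\}.$$
This function belongs to $\mathcal F(\mathcal X)$ and satisfies the hypothesis of (b). By (a), the values of $f$ at $\theta_{\rm lo},\theta_{\rm mid},\theta_{\rm hi}$ are $0,0,C$. Also $f(R_n(-\frac12))=y_n-\frac12<0$ and $f(R_0(c_0))=c_0$. Thus (9) holds and $f\in\mathcal U$.

It follows that
$$\psi_{\mathcal U}(G(z))\le h_0(G(z))\le zC/2.$$
Sliding from $\theta_{\rm hi}$ gives $\psi_{\mathcal U}(G(1))\ge C/2$. The optimal value is therefore $C/2$, and every $C/5$-optimal decision has $z\ge\frac35$.

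*Case 2: $y_n>\frac12$.* Take $\zeta=C$ and
$$h_0=C+\min\big\{t+1-S\sigma,\ \max\{0,\ t+1-2S\sigma\}\big\}.$$
Again $h_0\in\mathcal F(\mathcal X)$, and the hypothesis of (b) holds. By (a), the values of $f$ at $\theta_{\rm lo},\theta_{\rm mid},\theta_{\rm hi}$ are $C+1,C,C$. Also $f(R_n(-\frac12))\le C+\frac12$ and $f(R_0(c_0))=C+c_0$. Thus $f\in\mathcal U$, and
$$\psi_{\mathcal U}(G(z))\le C+1-zC/2.$$

Now take any $f'\in\mathcal U$ and put $\zeta'=f'(R_0(c_0))-c_0$. Proposition 5.1(i) and (9) give $f'(\theta_{\rm lo})\ge\zeta'+y_n-\frac12>\zeta'$. The strict comparison and quasiconcavity give
$$\zeta'\ge f'(\theta_{\rm mid})\ge\min\{f'(\theta_{\rm lo}),\ C\}.$$
Since $f'(\theta_{\rm lo})>\zeta'$, we must have $\zeta'\ge C$. Hence $\psi_{\mathcal U}(G(0))=\psi_{\mathcal U}(\theta_{\rm lo})\ge C$. The optimal value is at least $C$, and every $C/5$-optimal decision has $z\le\frac25+\frac2C<\frac12$.

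In both cases $\mathcal U\neq\emptyset$. Either a $C/5$-optimal decision or an estimate of the optimal value to within $C/5$ distinguishes the two cases, and so decides the PosSLP instance. The cube has side $5C$, so rescaling turns $C/5$ into $1/25$. ∎
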